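\documentclass[a4paper]{article}
\usepackage{amsmath,amssymb,amsthm}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\Tr}{\mathrm{Tr}}
\newcommand{\X}{\mathcal X}
\newcommand{\Y}{\mathcal Y}
\newcommand{\LL}{\mathcal L}
\newcommand{\st}{\sharp}
\newcommand{\en}{\natural}
\newcommand{\step}{\mathsf{step}}
\newcommand{\Shape}{\mathsf{Shape}}
\newcommand{\Pair}{\mathsf{Pair}}
\newcommand{\Eq}{\mathsf{Eq}}
\newcommand{\dia}[1]{\langle #1\rangle}

\begin{document}

\title{Which Refinement Quantifiers Can Be Added to\\ Covariant-Contravariant Refinement Modal $\mu$-calculus?}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Covariant-contravariant refinement (CC-refinement) is one of many preorders between specifications and implementations. We extend CC-refinement modal $\mu$-calculus with quantifiers for an arbitrary preorder and its converse, over finitely branching models with a finite vocabulary, and ask when decidability survives.

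Suppose that the preorder is determined by finite projections and is preserved by finite transducers that may filter, relabel, insert and contract steps without changing their actions. Then the extended logic is decidable for all vocabularies if and only if the preorder is a CC-refinement whose covariant and contravariant sets are selected by a finite automaton. Otherwise satisfiability is $\Sigma^1_1$-hard for some vocabulary, and there is no recursive axiomatization. If, in addition, prefixes can be cancelled and the preorder is not universal, the decidable cases are exactly the CC-refinements.

Under other closure conditions, which admit failures and ready simulation, the non-universal decidable cases are bisimilarity and the locally constrained simulations and their converses. The lower bound applies to the trace and decorated trace preorders, to $n$-nested simulation for $n\geq2$, and to weak and branching bisimilarity.
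\end{abstract}

\section{Introduction}

A refinement quantifier states that the current system has an implementation with a given property. Bozzelli et al.~\cite{RML} added such quantifiers to modal logic and to the modal $\mu$-calculus. Xing~\cite{Xing} replaced their notion of refinement by the CC-refinement of F\'abregas et al.~\cite{FFP}, which treats passive and generative actions differently. The resulting logic CCRML$^\mu$ is decidable because its quantifiers can be eliminated.

Concurrency theory offers many other implementation relations~\cite{Spectrum}, and one would like to quantify over them in the same way. This paper shows that, within a large class of preorders defined only by closure conditions, CC-refinement is as far as this programme can go.

Given a relation $\succeq$ between processes, we add to CCRML$^\mu$ a quantifier for $\succeq$ and one for its converse. Models are finitely branching, the vocabulary is finite, and fixed-point variables are kept outside quantifiers. Below, ``decidable'' means decidable for every vocabulary. The closure conditions are defined in Section~\ref{sec:logic}.

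\begin{enumerate}
\item Let $\succeq$ be a preorder that is determined by finite projections and preserved by multi-step transducers. The extended logic is decidable if and only if $\succeq$ is a finite-state CC-refinement. If $\succeq$ also allows cancellation of prefixes and is not universal, this happens exactly for the $3^{|A|}$ CC-refinements over the action set $A$ (Theorem~\ref{thm:main}).
\item Let $\succeq$ be any relation preserved by one-step transducers whose extended logic is decidable. If $\succeq$ implies trace inclusion, it implies simulation. If it implies trace equivalence, it implies bisimilarity (Theorem~\ref{thm:trace}).
\item Let $\succeq$ be a non-universal, convex and residual preorder, determined by finite projections and preserved by renaming transducers. The extended logic is decidable if and only if $\succeq$ is bisimilarity, a simulation with a constraint of bounded depth, or the converse of such a simulation (Theorem~\ref{thm:local}).
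\end{enumerate}

No computability or finite presentation of $\succeq$ is assumed. In (1) and (3), decidability is also equivalent to recursive axiomatizability and to closure of the plain $\mu$-calculus under the two quantifiers. In all remaining cases of (1) and (3), satisfiability is $\Sigma^1_1$-hard for some vocabulary.

The idea is as follows. If a preorder does not match transitions one at a time, then some instance of it uses several branches of a process together. Delay these branches. The instance survives equal delays and is destroyed by unequal ones, so one quantified formula compares two numbers. This suffices to run a counter machine. If no such comparison exists, the back and forth conditions can be recovered.

The positive half of our results is an adaptation of known work. It combines the cover rules of~\cite{RML,Xing} with the automata method of Janin and Walukiewicz~\cite{JW} and of D'Agostino and Hollenberg~\cite{DH}. Constrained simulations are due to de Frutos Escrig and Gregorio Rodr\'iguez~\cite{FG}. It is classical that comparing depths in a tree is non-regular~\cite{Emerson} and makes monadic second-order logic undecidable~\cite{LS}. For finite and infinite words, Zetzsche et al.~\cite{ZKL} and Boja\'nczyk et al.~\cite{BKSZ} showed that, under suitable closure conditions, every non-regular language leads to undecidability. Those theorems concern languages. Our contribution is to identify the behavioural relations whose quantifiers remain regular and decidable.

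Section~\ref{sec:logic} defines the logics and the closure conditions. Section~\ref{sec:class} proves the classification and applies it to the standard preorders. Section~\ref{sec:disc} discusses its scope.

\section{Refinement modal $\mu$-calculus over a relation}\label{sec:logic}

Fix a finite non-empty set $A$ of actions and an infinite set $Atom$ of letters. A \emph{vocabulary} is a finite set $P\subseteq Atom$ with $|P|\geq2$. A \emph{$P$-model} is a finitely branching Kripke model $\langle S,(R_a)_{a\in A},V\rangle$ with $V:S\to2^P$.

A \emph{label} is a pair $\ell=(a,\alpha)$ of an action and a finite set of letters, and $\Lambda_P=A\times2^P$. A transition $uR_av$ is given the label $(a,V(v))$. A \emph{process} is a state of a finitely branching transition system with finitely many labels, taken up to bisimilarity. Thus equality of processes means bisimilarity. Every pointed $P$-model determines a process, and every process over $\Lambda_P$ arises in this way, with any prescribed valuation at the point.

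A process is \emph{finite} if it has no infinite path. We use $p,q,r$ for processes and $x,y$ for finite processes. We write $0$, $\ell p$ and $p+q$ for inaction, prefixing and sum, and omit a trailing $0$. For a word $w$ of labels, $p/w$ is the set of processes reached from $p$ by $w$, and $\Tr(p)=\{w:p/w\neq\emptyset\}$. The projection $\pi_kp$ cuts $p$ off after $k$ steps. For $B\subseteq A$, a \emph{$B$-word} is a non-empty word whose labels all have actions in $B$.

\begin{definition}[CC-refinement and two variants]\label{def:cc}
Let $A_1,A_2\subseteq A$, and let $Z_a$ ($a\in A$) be relations between processes. A pair $(p,q)$ satisfies the \emph{$(A_1,A_2)$-step into $(Z_a)_a$} if the following hold for every label $\ell$ with action $a$.
\begin{description}
\item[(forth)] If $a\notin A_2$, each $p'\in p/\ell$ has some $q'\in q/\ell$ with $p'Z_aq'$.
\item[(back)] If $a\notin A_1$, each $q'\in q/\ell$ has some $p'\in p/\ell$ with $p'Z_aq'$.
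\end{description}
\begin{enumerate}
\item For disjoint $A_1,A_2$, the \emph{CC-refinement} $\succeq_{(A_1,A_2)}$ is the largest relation $Z$ whose pairs satisfy this step with all $Z_a$ equal to $Z$.
\item Take a deterministic finite automaton over $A$ with initial state $d_0$, and assign to each state $d$ sets $A_1(d),A_2(d)$, which may overlap. Let $(Z_d)_d$ be the largest family in which the pairs of $Z_d$ satisfy the $(A_1(d),A_2(d))$-step into $(Z_{da})_a$. Then $Z_{d_0}$ is a \emph{finite-state CC-refinement}.
\item A \emph{local constraint} is a relation $C$ such that, for some $k$, the truth of $pCq$ depends only on $\pi_kp$ and $\pi_kq$. The \emph{locally constrained} versions of (1) and (2) require in addition that all the relations be contained in $C$.
\end{enumerate}
\end{definition}

We say that $p$ \emph{simulates} $q$ if $p\succeq_{(\emptyset,A)}q$. Ready simulation and complete simulation are locally constrained versions of this relation, with $k=1$.

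\begin{definition}[Language $\LL_P(\succeq)$]
Let $\succeq$ be a relation between processes, with converse $\preceq$. The language $\LL_P(\succeq)$ extends the modal $\mu$-calculus over $P$ with the operators $\exists_{\succeq}$, $\exists_{\preceq}$ and $\exists_{(A_1,A_2)}$, where $A_1,A_2$ are disjoint and possibly empty. These operators apply to formulas without free fixed-point variables.

A pointed $P$-model with process $p$ satisfies $\exists_{\succeq}\varphi$ if $\varphi$ holds in some pointed $P$-model with the same valuation at the point whose process $q$ satisfies $p\succeq q$. The other operators are interpreted in the same way by $\preceq$ and $\succeq_{(A_1,A_2)}$.
\end{definition}

Formulas without these operators are called \emph{$\mu$-formulas}. We study three properties of $\succeq$. Each is required for every vocabulary $P$.
\begin{description}
\item[(E)] For every $\mu$-formula $\varphi$, both $\exists_{\succeq}\varphi$ and $\exists_{\preceq}\varphi$ are equivalent over $P$-models to $\mu$-formulas.
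\item[(D)] Satisfiability in $\LL_P(\succeq)$ is decidable.
\item[(R)] The valid formulas of $\LL_P(\succeq)$ are recursively enumerable.
\end{description}

\begin{definition}[Transducer]
A \emph{transducer} has finitely many states and finitely many rules $f\xrightarrow{w/\ell}g$, where $w$ is a possibly empty word and $\ell$ is a label. Its states act on processes: each such rule gives $f(p)$ an $\ell$-transition to $g(p')$ for every $p'\in p/w$. A transducer is
\begin{itemize}
\item \emph{multi-step} if, in each rule, all labels of $w$ have the same action as $\ell$;
\item \emph{renaming} if, in each rule, $|w|\leq1$;
\item \emph{one-step} if it is both.
\end{itemize}
It \emph{preserves} $\succeq$ if $p\succeq q$ implies $f(p)\succeq f(q)$ for each of its states $f$.
\end{definition}

Renaming transducers are unary operators in de Simone's format~\cite{deSimone}. Over any fixed finite set of labels, one-step transducers implement copying, projection, blocking of labels, prefixing, and adding a fixed finite summand. Rules with empty input let them insert a word or behave as a given finite process. In particular, a preorder preserved by one-step transducers is preserved by sums of finite processes.

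\begin{definition}[Closure conditions]
A relation $\succeq$ is
\begin{itemize}
\item \emph{finitary} if $p\succeq q$ is equivalent to $\pi_kp\succeq\pi_kq$ for all $k$;
\item \emph{cancellative} if $\ell p\succeq\ell q$ implies $p\succeq q$;
\item \emph{residual} if $p\succeq q$, $p/w=\{p'\}$ and $q/w=\{q'\}$ imply $p'\succeq q'$;
\item \emph{convex} if $p+q+r\succeq p$ implies $p+q\succeq p$, and likewise for $\preceq$.
\end{itemize}
\end{definition}

These conditions, and preservation by each kind of transducer, are inherited by converses and intersections. Every CC-refinement is finitary, cancellative and preserved by multi-step transducers. So are the trace, possible-futures and nested simulation preorders. The trace, failures, readiness, failure trace, ready trace, simulation and ready simulation preorders are finitary, residual, convex and preserved by renaming transducers. See~\cite{Spectrum,GV,BFG} for their definitions and congruence properties.

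\section{Classification}\label{sec:class}

\subsection{Technical preliminary}

For $\ell=(a,\alpha)\in\Lambda_P$, let $\dia\ell\varphi$ say that some $a$-successor with valuation $\alpha$ satisfies $\varphi$, and let $[\ell]$ be its dual. We extend this notation to regular expressions of labels. Put
\[
\nabla_\ell\Phi=[\ell]\bigvee\Phi\wedge\bigwedge_{\varphi\in\Phi}\dia\ell\varphi,
\qquad
\step_\ell\varphi=\nabla_\ell\{\varphi\}\wedge\bigwedge_{\ell'\neq\ell}[\ell']\bot .
\]
A finite process $x$ is characterized by $\chi_x=\bigwedge_\ell\nabla_\ell\{\chi_{x'}:x'\in x/\ell\}$. The property of simulating $x$ is defined by the analogous formula with diamonds only. When a formula does not depend on the valuation at the point, we evaluate it directly on processes.

\begin{lemma}\label{lem:limit}
Let $Z$ and $Z'$ be finitary, and let $\ell$ be a label. Suppose that, whenever $xZy$ with $x,y$ finite, each member of $y/\ell$ is $Z'$-related to from some member of $x/\ell$. Then the same holds for all pairs in $Z$. The analogous statement holds for the forth condition.
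\end{lemma}
\begin{proof}
Let $pZq$ and $q'\in q/\ell$. For each $k$, some $p'\in p/\ell$ satisfies $\pi_kp'\,Z'\,\pi_kq'$. Since $p/\ell$ is finite, one $p'$ works for infinitely many $k$. Finitary relations are closed under projection, so it works for all $k$. Hence $p'Z'q'$.
\end{proof}

We recall the automata of~\cite{JW}. A \emph{$\mu$-automaton} has finitely many states with priorities, an initial state, and, for each state, a finite set of transitions $(\beta,(D_a)_{a\in A})$. Here $\beta$ is a valuation and each $D_a$ is a set of states. At a position $(u,s)$ of the acceptance game, Eve chooses a transition of $s$ with $\beta=V(u)$. For each $a$ she also chooses a relation between $R_a(u)$ and $D_a$ that is total on both sides. Adam chooses one of these pairs as the next position. A player who cannot move loses, and the parity condition decides infinite plays.

Every $\mu$-formula can be effectively translated into an equivalent $\mu$-automaton. Emptiness is decidable, and a non-empty automaton accepts a finite model~\cite{JW}. Conversely, alternating parity automata on Kripke models can be effectively translated into $\mu$-formulas~\cite{Wilke}.

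\begin{proposition}\label{prop:elim}
Every locally constrained finite-state CC-refinement satisfies \textup{(E)}, \textup{(D)} and \textup{(R)}.
\end{proposition}
\begin{proof}
This class of relations contains the CC-refinements and is closed under converse. It therefore suffices to eliminate $\exists_{\succeq}$ effectively from $\exists_{\succeq}\varphi$, for fixed $P$ and a $\mu$-formula $\varphi$.

Let the constraint $C$ have depth $k$. The \emph{type} of a state consists of its valuation and the projection $\pi_k$ of its process. There are finitely many types, and each is modally definable. One type is \emph{compatible} with another if their valuations agree and their processes are $C$-related. This relation is a fixed finite table.

Introduce a new letter for each type. Let $\mathcal A$ be a $\mu$-automaton for the statement that $\varphi$ holds and every reachable state carries exactly the letter of its type. Call a transition \emph{useful} if it names exactly one type and all states in its sets $D_a$ have non-empty languages.

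Consider the following game on a $P$-model $M$. Positions are triples $(u,s,d)$, where $d$ is a state of the automaton in Definition~\ref{def:cc}(2). Eve chooses a useful transition of $s$ such that the type of $u$ is compatible with the type it names. For $a\notin A_2(d)$ she pairs every $a$-successor of $u$ with a member of $D_a$. For $a\notin A_1(d)$ she pairs every member of $D_a$ with an $a$-successor. Adam chooses a pair $(u',s')$ for some action $a$, and play continues at $(u',s',da)$. Priorities are those of $\mathcal A$. This is the game of an alternating parity automaton, so it remains to show that Eve wins from the initial position at $u$ exactly when $M,u\models\exists_{\succeq}\varphi$.

Suppose that $(N,v)$ witnesses $\exists_{\succeq}\varphi$. Annotate $N$ with its types and fix a winning strategy for $\mathcal A$ on it. Eve follows this strategy while keeping a state of $N$ that is $Z_d$-related to the current state of $M$. Condition (forth) supplies the pairs of the first kind, and (back) those of the second. She therefore wins.

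Conversely, fix a winning strategy for Eve. Let $N$ be the tree of finite plays consistent with it, each carrying the valuation of the transition she chooses next. At a play ending in $(u,s,d)$, for every $a\in A_1(d)$ and $s'\in D_a$, attach by an $a$-edge a finite model accepted from $s'$. Then $N$ is finitely branching and accepted by $\mathcal A$. So $N$ satisfies $\varphi$ and its type annotations are correct. Relating $u$, at index $d$, to the plays ending in some $(u,s,d)$ gives a family as in Definition~\ref{def:cc}, contained in $C$.
\end{proof}

\subsection{Undecidability}

\begin{definition}[Template]
A \emph{template} over $P$ is a finite tree $G$ with edges labelled in $\Lambda_P$, together with the following data.
\begin{enumerate}
\item A set of nodes, called \emph{holes}, all reached from the root by the same non-empty word $w$. Holes need not be leaves.
\item For each hole, a colour in $\{1,2\}$ and a finite process over $\Lambda_P$, called its \emph{exit}.
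\item Three distinct labels $\st,\en,\flat\in\Lambda_P$ that occur neither in $G$, nor in $w$, nor in an exit.
\end{enumerate}
For $n_1,n_2\geq1$, the process $G(n_1,n_2)$ is obtained by adding the summand $\st^{n_i}\en x$ at each hole of colour $i$ with exit $x$.
\end{definition}

\begin{definition}[Equality test]
An \emph{equality test} for $\succeq$ over $P$ consists of a template $G$ and a formula $T$ of the form $\exists_{\succeq}K$ or $\exists_{\preceq}K$, where $K$ is a $\mu$-formula independent of the valuation at the point, such that
\[
G(m,n)\models T\quad\text{iff}\quad m=n \qquad(m,n\geq1).
\]
The relation $\succeq$ is \emph{tame} if it has no equality test over any vocabulary.
\end{definition}

We use the following result of Alur and Henzinger~\cite{AH}: it is $\Sigma^1_1$-hard to decide whether a nondeterministic two-counter machine, started with both counters zero, has a run that visits its initial location infinitely often. We may assume that each instruction has a guard saying which counters are zero, and adds $\delta_j\in\{-1,0,1\}$ to counter $j$.

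\begin{proposition}\label{prop:hard}
If $\succeq$ has an equality test over $P$, then satisfiability in $\LL_P(\succeq)$ is $\Sigma^1_1$-hard. Moreover, each of \textup{(E)}, \textup{(D)} and \textup{(R)} implies that $\succeq$ is tame.
\end{proposition}
\begin{proof}
Let $G,T$ be the test. In this proof, $\exists$ and $\forall$ denote $\exists_{(\emptyset,A)}$ and its dual. They range over the processes simulated by the current one.

For a finite process $x$, put
\[
\mathsf{Del}_x=\mu X.\,(\step_{\en}\chi_x\vee\step_{\st}X).
\]
Define $\Shape$ by recursion on the tree $G$ as for a characteristic formula, except that at a hole with exit $x$ the conjunct $\nabla_{\st}\emptyset$ is replaced by $\nabla_{\st}\{\mathsf{Del}_x\}$.

\medskip\noindent\textbf{Claim 1.} Every $G(m,n)$ satisfies $\Shape$. If $q\models\Shape$ and every trace of $q$ in $w\st^+\en$ equals $w\st^n\en$, then $q=G(n,n)$.

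\medskip
The first assertion is immediate. Every process satisfying $\mathsf{Del}_x$ has a trace in $\st^*\en$. If its only such trace is $\st^h\en$, induction on $h$ shows that the process is $\st^h\en x$. The second assertion now follows by induction from the leaves of $G$ to its root.

\medskip
We need fifteen \emph{marks}: $N$, $C_j$, $E_j^i$ and $D_{j,\delta}$, for $j\in\{1,2\}$, $i\in\{0,1,2\}$ and $\delta\in\{-1,0,1\}$. Number them. A state has the $h$-th mark if it has the trace $\flat\st^h\flat$, and we mark a state by adding that word as a summand. To \emph{add the exits} at a state means to add $\en x$ for every exit $x$.

The \emph{stem} is a path labelled $w$ with the following additions. For every node $g$ of $G$ reached by a prefix of $w$, the subtree of $G$ at $g$ is added as a summand at the corresponding state of the path.

For $k\geq1$ and $c,c'\geq0$, let $H_{j,\delta}(k,c,c')$ be the following finite tree. The stem is continued by $\st^k$ to a state marked $D_{j,\delta}$. Two $\st$-paths leave this state, and the exits are added at the end of each. Their successive states carry the marks
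\[
\underbrace{C_j,\dots,C_j}_{c},\,E_j^0,\dots,E_j^{1+\delta}
\qquad\text{and}\qquad
N,\,\underbrace{C_j,\dots,C_j}_{c'},\,E_j^0 .
\]
Put $m=k+c+2+\delta$ and $n=k+c'+2$. This tree has three properties.
\begin{enumerate}
\item[(a)] Its traces in $w\st^+\en$ are exactly $w\st^m\en$ and $w\st^n\en$.
\item[(b)] It simulates $G(m,n)$. Map the holes and their ancestors to the path of the stem, the rest of $G$ to the summands of the stem, and the added paths of colours $1$ and $2$ along the first and second branch.
\item[(c)] It simulates no other tree $H_{j,\delta}(\cdot,\cdot,\cdot)$. Indeed, the mark $D_{j,\delta}$ fixes $k$, the first marks distinguish the two branches, and the positions of $E_j^0$ fix $c$ and $c'$.
\end{enumerate}
There is a $\mu$-formula $\Pair_{j,\delta}$ saying that the current process simulates some $H_{j,\delta}(k,c,c')$. It is built from conjunctions and diamonds, with one least fixed point for each of the three parameters. Put
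\[
\Eq_{j,\delta}=\forall\Bigl(\Pair_{j,\delta}\to\exists\bigl(\Pair_{j,\delta}\wedge\forall(\Shape\to T)\bigr)\Bigr).
\]

\noindent\textbf{Claim 2.} $p\models\Eq_{j,\delta}$ iff $c'=c+\delta$ for every $H_{j,\delta}(k,c,c')$ simulated by $p$.

\medskip
Suppose that $p\models\Eq_{j,\delta}$ and $p$ simulates $H=H_{j,\delta}(k,c,c')$. Then $H$ simulates some $q$ satisfying $\Pair_{j,\delta}\wedge\forall(\Shape\to T)$. By (c) and transitivity, $q$ simulates $H$. By (b) it simulates $G(m,n)$, which therefore satisfies $T$. Thus $m=n$, that is, $c'=c+\delta$.

Conversely, assume the right-hand side. Any process that is simulated by $p$ and satisfies $\Pair_{j,\delta}$ simulates one of the trees $H$ with $m=n$. Take $H$ as the witness for $\exists$. By (a) and Claim 1, every process that is simulated by $H$ and satisfies $\Shape$ equals $G(n,n)$, and so satisfies $T$.

\medskip
Now take a two-counter machine. A \emph{$j$-branch of value $c$} is a $\st$-path whose successive states after the starting state are marked $C_j$ ($c$ times), $E_j^0$, $E_j^1$, $E_j^2$, and whose last three states simulate $\en x$ for every exit $x$. Let $\Phi$ be the conjunction of the six formulas $\Eq_{j,\delta}$ and the following statement.

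\begin{quote}
There is a $w$-path whose states simulate the corresponding summands of the stem, continued by an infinite $\st$-path through states $s_1,s_2,\dots$. There is also a path $I_1,I_2,\dots$ of instructions in the control graph that starts at the initial location and visits it infinitely often. For all $k$ and $j$, the state $s_k$ is marked $N$ and $D_{j,\delta_j(I_k)}$ and has a $j$-branch whose value agrees with the guard of $I_k$. The guard of $I_1$ says that both counters are zero.
\end{quote}

This statement asserts the existence of a path accepted by a B\"uchi automaton with $\mu$-definable tests. It is therefore a $\mu$-formula computable from the machine.

Suppose $p\models\Phi$, and let $c_{k,j}$ be the values of the chosen branches. Then $p$ simulates $H_{j,\delta}(k,c_{k,j},c_{k+1,j})$ for $\delta=\delta_j(I_k)$. By Claim 2, these values form a recurring run.

Conversely, given a recurring run, build the tree consisting of the stem, the infinite path, and one $j$-branch of the correct value at each $s_k$, with only the required marks and exits. The trees $H_{j,\delta}(k,c,c')$ that it simulates are those recording an actual step of the run. By Claim 2 it satisfies $\Phi$.

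This proves the lower bound, so (D) and (R) fail. If (E) held, we could replace the one fixed formula $T$ by a $\mu$-formula. The same reduction would then contradict Proposition~\ref{prop:elim}.
\end{proof}

The formula $\Phi$ is satisfiable exactly when $0\models\exists_{(A,\emptyset)}\Phi$. Hence the lower bound also holds for model checking on a fixed one-state model.

\subsection{Recovering the back and forth conditions}

Throughout this subsection, $\succeq$ is a tame relation preserved by one-step transducers. Its converse has the same properties, so each statement has a dual.

Let $\emptyset\neq B\subseteq A$. For finite sets $\X,\Y$ of finite processes, write $\X\sqsupseteq_B\Y$ if there are $p\succeq q$ and a $B$-word $w$ with $p/w=\X$ and $q/w=\Y$. We say that $\succeq$ \emph{gains} $B$-words if $\Tr(q)\setminus\Tr(p)$ contains a $B$-word for some $p\succeq q$. It \emph{loses} $B$-words if its converse gains them.

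\begin{lemma}[Splitting]\label{lem:split}
Let $\X\sqsupseteq_B\Y$, and let $\X$ be the disjoint union of $\X_1$ and $\X_2$. There are $\Y_1,\Y_2\subseteq\Y$ with $\X_1\sqsupseteq_B\Y_1$ and $\X_2\sqsupseteq_B\Y_2$. If $\succeq$ does not gain $B$-words, they can be chosen with $\Y_1\cup\Y_2=\Y$.
\end{lemma}
\begin{proof}
Let $p,q,w$ witness $\X\sqsupseteq_B\Y$. Let $G$ be the tree of paths of $p$ labelled by prefixes of $w$. Its holes are the paths labelled $w$. The exit of a hole is the process reached, and its colour is $i$ if that process lies in $\X_i$. Choose fresh labels $\st,\en,\flat$ with actions in $B$, and a vocabulary containing all letters used. Put
\[
K=[w\st^+\en]\bigvee_{y\in\Y}\chi_y\;\wedge\;\bigwedge_{y\in\Y}\dia{w\st^+\en}\chi_y .
\]
Let $f_n$ be the one-step transducer that copies $w$, blocks any deviation from it, inserts $\st^n\en$, and then copies its input. We have $G(n,n)=f_n(p)\succeq f_n(q)$ and $f_n(q)\models K$. So $G(n,n)\models\exists_{\succeq}K$ for every $n$.

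Since $\succeq$ is tame, there are $m\neq n$ and $r\models K$ with $G(m,n)\succeq r$. Put $\Y_1=r/w\st^m\en$ and $\Y_2=r/w\st^n\en$. These are subsets of $\Y$, and the corresponding sets for $G(m,n)$ are $\X_1$ and $\X_2$. If $\succeq$ does not gain $B$-words, then $r$ has no other trace in $w\st^+\en$. The second conjunct of $K$ then gives $\Y_1\cup\Y_2=\Y$.
\end{proof}

\begin{lemma}[Matching]\label{lem:match}
Suppose that $\succeq$ does not gain $B$-words. If $\X\sqsupseteq_B\Y$ and $y\in\Y$, then $\{x\}\sqsupseteq_B\{y\}$ for some $x\in\X$.
\end{lemma}
\begin{proof}
Apply the dual of Lemma~\ref{lem:split} to the partition of $\Y$ into $\{y\}$ and the rest. This gives $\X'\subseteq\X$ with $\X'\sqsupseteq_B\{y\}$. Take a minimal such $\X'$. It is non-empty because no $B$-word is gained. If it had two elements, Lemma~\ref{lem:split} applied to a proper partition would give a smaller one.
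\end{proof}

\begin{theorem}[From traces to simulations]\label{thm:trace}
Let $\succeq$ be a relation preserved by one-step transducers. Suppose that it is tame, as it is under any of \textup{(E)}, \textup{(D)} and \textup{(R)}.
\begin{enumerate}
\item If $p\succeq q$ always implies $\Tr(q)\subseteq\Tr(p)$, then it implies that $p$ simulates $q$.
\item If $p\succeq q$ always implies $\Tr(q)=\Tr(p)$, then it implies that $p$ and $q$ are bisimilar.
\end{enumerate}
\end{theorem}
\begin{proof}
For finite processes, let $xZy$ mean that $x\succeq y$ or $\{x\}\sqsupseteq_A\{y\}$. In either case $x/\ell\sqsupseteq_Ay/\ell$ for every $\ell$. Under the hypothesis of (1), Lemma~\ref{lem:match} shows that $Z$ satisfies (back) for all actions. Under that of (2), its dual gives (forth) as well.

For arbitrary $p\succeq q$, apply this to $\pi_kp\succeq\pi_kq$ for every $k$. Simulation and bisimilarity are finitary on finitely branching processes, so the conclusions follow.
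\end{proof}

\subsection{Characterization}

Let $\succeq$ be a finitary preorder preserved by multi-step transducers. For $v\in A^*$, choose a word $\hat v$ of labels with action sequence $v$, and define
\[
p\succeq_vq\quad\text{iff}\quad\hat vp\succeq\hat vq .
\]
By relabelling, this does not depend on the choice of $\hat v$. The relation $\succeq_v$ is again a finitary preorder. It is preserved by multi-step transducers, since a transducer can first copy $\hat v$. Also $(\succeq_v)_a={\succeq_{va}}$. Put
\[
A_1(v)=\{a:0\succeq_v\hat a0\},\qquad A_2(v)=\{a:\hat a0\succeq_v0\}.
\]

\begin{lemma}\label{lem:step}
Let $\succeq$ be a tame finitary preorder preserved by multi-step transducers. The following hold for every $v\in A^*$.
\begin{enumerate}
\item Every pair in $\succeq_v$ satisfies the $(A_1(v),A_2(v))$-step into $(\succeq_{va})_a$.
\item Every pair of finite processes satisfying this step belongs to $\succeq_v$.
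\item Every $\succeq_{va}$ is tame.
\end{enumerate}
\end{lemma}
\begin{proof}
By (3) and induction, it suffices to treat the empty word $v$. Write $A_i$ for $A_i(v)$, and let $\ell$ be a label with action $a$.

(1) Suppose $p\succeq q$ and $w\in\Tr(q)\setminus\Tr(p)$ is an $\{a\}$-word. The transducer with the single rule $f\xrightarrow{w/\ell}g$ gives $0\succeq\ell0$. Hence, if $a\notin A_1$, no $\{a\}$-word is gained.

Let $a\notin A_1$, $x\succeq y$ and $y'\in y/\ell$. By Lemma~\ref{lem:match}, $\{x'\}\sqsupseteq_{\{a\}}\{y'\}$ for some $x'\in x/\ell$. Contract the witnessing word to $\ell$ and copy the rest of the input. This gives $\ell x'\succeq\ell y'$, that is, $x'\succeq_ay'$. So (back) holds for finite processes, and (forth) is dual. Lemma~\ref{lem:limit} extends both to all processes.

(2) A transducer can continue after $\ell$ as any given finite process. Thus $0\succeq\ell y'$ for all finite $y'$ if $a\in A_1$, and $\ell x'\succeq0$ for all finite $x'$ if $a\in A_2$. A finite pair satisfying the step is a componentwise sum of such pairs and of pairs $(\ell x',\ell y')$ with $x'\succeq_ay'$. Each of these lies in $\succeq$, and so does their sum.

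(3) By symmetry, suppose that $G$ and $\exists_{\succeq_a}K$ form an equality test for $\succeq_a$ over $P$. Since $|P|\geq2$, we can choose $\ell\in\Lambda_P$ with action $a$ different from $\st,\en,\flat$. We claim that the template $\ell G$ and the formula $\exists_{\succeq}\step_\ell K$ form an equality test for $\succeq$.

The formula holds at $\ell G(n,n)$ by the definition of $\succeq_a$. Suppose $\ell G(m,n)\succeq q$ and $q\models\step_\ell K$. Then $q/\ell$ is non-empty and all its members satisfy $K$. If $a\notin A_1\cap A_2$, part (1) gives $q'\in q/\ell$ with $G(m,n)\succeq_aq'$. If $a\in A_1\cap A_2$, then $\ell x\succeq0\succeq\ell y$ for all finite $x,y$. So $\succeq_a$ is universal, and any $q'\in q/\ell$ will do. In both cases $m=n$. This contradicts the tameness of $\succeq$.
\end{proof}

\begin{theorem}[Characterization of CC-refinement]\label{thm:main}
Let $\succeq$ be a finitary preorder preserved by multi-step transducers. Each of \textup{(E)}, \textup{(D)} and \textup{(R)} holds if and only if $\succeq$ is a finite-state CC-refinement. Otherwise satisfiability in $\LL_P(\succeq)$ is $\Sigma^1_1$-hard for some $P$.

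If $\succeq$ is also cancellative and not universal, these conditions hold if and only if ${\succeq}={\succeq_{(A_1,A_2)}}$ for some disjoint $A_1,A_2\subseteq A$.
\end{theorem}
\begin{proof}
By Propositions~\ref{prop:elim} and~\ref{prop:hard}, it suffices to show that a tame $\succeq$ has the stated form.

If $u$ is a subsequence of $v$, a transducer can insert the missing labels into the prefix $\hat u$. Hence ${\succeq_u}\subseteq{\succeq_v}$. Each of the languages
\[
\{v\in A^*:a\in A_i(v)\}\qquad(a\in A,\ i=1,2)
\]
is therefore upward closed in the subsequence order. By Higman's lemma~\cite{Higman}, such a language has finitely many minimal words, and so is regular. Consequently, some deterministic finite automaton computes $(A_1(v),A_2(v))$ from $v$. Let $(Z_d)_d$ be its family from Definition~\ref{def:cc}(2).

By Lemma~\ref{lem:step}(1), the relations $\bigcup\{{\succeq_v}:d_0v=d\}$ satisfy the required steps. Thus ${\succeq}\subseteq Z_{d_0}$.

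Conversely, Lemma~\ref{lem:step}(2) and induction on the sum of the heights show that $xZ_{d_0v}y$ implies $x\succeq_vy$, for all $v$ and all finite $x,y$. The family $(Z_d)_d$ is closed under projections, because the projected pairs satisfy the same steps. So $pZ_{d_0}q$ implies $\pi_kp\succeq\pi_kq$ for every $k$, and hence $p\succeq q$.

If $\succeq$ is cancellative, all the relations $\succeq_v$ equal $\succeq$, and the sets $A_i(v)$ are constant. An action $a$ in both sets would make ${\succeq_a}={\succeq}$ universal.
\end{proof}

Cancellation cannot be omitted from the last assertion. For distinct actions $a,b$, consider the relation that requires bisimulation until the first $b$-step and treats $a$ as contravariant afterwards. It is a finitary preorder preserved by multi-step transducers, and it is a finite-state CC-refinement, but it is not a CC-refinement.

Contracting several steps into one does not preserve preorders that observe refusals, such as failures or ready simulation. The next theorem covers these.

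\begin{theorem}[Characterization of constrained simulation]\label{thm:local}
Let $\succeq$ be a non-universal, finitary, residual and convex preorder preserved by renaming transducers. Each of \textup{(E)}, \textup{(D)} and \textup{(R)} holds if and only if $\succeq$ is bisimilarity or a locally constrained version of $\succeq_{(\emptyset,A)}$ or of $\succeq_{(A,\emptyset)}$. Otherwise satisfiability in $\LL_P(\succeq)$ is $\Sigma^1_1$-hard for some $P$.
\end{theorem}
\begin{proof}
Again it suffices to analyse a tame $\succeq$. In this proof, gaining and losing refer to $A$-words.

First, $\succeq$ cannot both gain and lose. Suppose it does, and let $x,y$ be finite. Choose a label $\ell$ and a number $n$ at least the lengths of a lost word and of a gained word. Take the transducer that follows the lost word while writing $\ell$, pads its output to $\ell^n$, and then behaves as $x$. It produces $p\succeq q$ with $p/\ell^n=\{x\}$ and $q/\ell^n=\emptyset$. Similarly we get $p'\succeq q'$ with $p'/\ell^n=\emptyset$ and $q'/\ell^n=\{y\}$. All four processes are finite, so $p+p'\succeq q+q'$. Residuality gives $x\succeq y$. Since $\succeq$ is finitary, it is universal, a contradiction.

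If $\succeq$ neither gains nor loses, it is bisimilarity by Theorem~\ref{thm:trace} and reflexivity. By symmetry, we may now assume that it loses and does not gain. Lemma~\ref{lem:match}, residuality and Lemma~\ref{lem:limit} show that $\succeq$ satisfies (back) into itself for all actions.

\medskip\noindent\textbf{Claim 1.} There are distinct labels $\ell,\st,\en$ and numbers $m\neq n$ with
\[
\ell\st^m\en+\ell\st^n\en\;\succeq\;\ell\st^m\en .
\]

By projection, a trace is lost between finite processes, so (forth) fails for some finite pair. That is, there are $x\succeq y$, a label $\ell$ and $x_0\in x/\ell$ such that $x_0\not\succeq y'$ for all $y'\in y/\ell$. By blocking, we may assume that all initial transitions of $x$ and $y$ are labelled $\ell$.

Let $G$ be a tree for $x$ whose root has one child for each member of $x/\ell$. Make these children holes with exit $0$. Give $x_0$ colour $2$ and the others colour $1$. Choose $\st,\en,\flat$ fresh for both $x$ and $y$.

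Let $K$ say that every transition is labelled $\ell$ and leads to a process $y'+t$ with $y'\in y/\ell$ and $t\models\step_{\st}\mathsf{Del}_0$. This is a $\mu$-formula: in $\chi_{y'}$, replace the outer conjunct $\nabla_{\st}\emptyset$ by $\nabla_{\st}\{\mathsf{Del}_0\}$. The transducer that adds the summand $\st^n\en$ after the first step shows that $G(n,n)\models\exists_{\succeq}K$. By tameness, $G(m,n)\succeq q$ for some $m\neq n$ and $q\models K$.

Consider $y'+t\in q/\ell$. By (back), $x'+\st^h\en\succeq y'+t$ for some successor $x'+\st^h\en$ of $G(m,n)$. Blocking $\st$ gives $x'\succeq y'$, so $x'\neq x_0$ and $h=m$. No trace is gained, and every maximal path of $t$ ends in $\en$. Hence $t=\st^m\en$.

Now block all labels other than $\st$ and $\en$ after the first step, in both $G(m,n)$ and $q$. Adding $\ell\st^m\en$ to both sides gives the claim.

\medskip
Put $k=1+\min(m,n)$. The words $u=\ell\st^m\en$ and $u'=\ell\st^n\en$ agree on their first $k$ labels and differ at the next.

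\medskip\noindent\textbf{Claim 2.} If $x,y$ are finite and $\pi_kx=\pi_ky$, then $x+y\succeq x$.

\medskip
Construct a renaming transducer with states $(i,x',y')$. Here $0\leq i\leq k$, the processes $x'$ and $y'$ are reachable from $x$ and $y$, and $\pi_{k-i}x'=\pi_{k-i}y'$. For $i<k$, it reads the next common label of $u$ and $u'$, writes a label $\ell'$, and moves to any state $(i+1,x'',y'')$ with $x''\in x'/\ell'$ and $y''\in y'/\ell'$. For $i=k$, reading the next label of $u$ lets it perform a first transition of $x'$, and reading the next label of $u'$ lets it perform one of $y'$. It then continues as the process reached, using rules with empty input.

The condition on the projections ensures that, for $i<k$, every transition of $x'$ or $y'$ has a partner. So the state $f=(0,x,y)$ satisfies $f(u)=x$, $f(u')=y$ and $f(u+u')=x+y$. Apply $f$ to Claim 1.

\medskip
Let $pCq$ mean $\pi_kp\succeq\pi_kq$, and let $Z$ be the version of $\succeq_{(\emptyset,A)}$ constrained by $C$. Since $\succeq$ satisfies (back) and is contained in $C$, we have ${\succeq}\subseteq Z$.

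For the converse, let $xZy$ be finite and use induction on the height of $y$. By (back) and the induction hypothesis, every summand $\ell'y'$ of $y$ has a summand $\ell'x'$ of $x$ with $\ell'x'\succeq\ell'y'$. Hence $x\succeq x+y$. Using Claim 2, then $xCy$, then Claim 2 again, we get
\[
y+x+\pi_kx+\pi_ky\;\succeq\;y+\pi_kx+\pi_ky\;\succeq\;y+\pi_ky\;\succeq\;y .
\]
Convexity gives $y+x\succeq y$, so $x\succeq y$. Finally, $C$ is closed under projections, and therefore so is $Z$. Since $\succeq$ is finitary, $Z\subseteq{\succeq}$.
\end{proof}

\subsection{The linear time--branching time spectrum}

For the preorders of~\cite{Spectrum,GV}, we write $p\succeq q$ when every observation of $q$ is an observation of $p$. We give their equality tests explicitly. This avoids checking closure conditions and shows that the quantifier over implementations is enough for the lower bound.

\begin{corollary}\label{cor:spectrum}
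Simulation, complete simulation, ready simulation and bisimilarity satisfy \textup{(E)}, \textup{(D)} and \textup{(R)}. For each of the following relations all three fail, and satisfiability is $\Sigma^1_1$-hard for some vocabulary, even without $\exists_{\preceq}$:
\begin{enumerate}
\item the trace, completed trace, failures, readiness, failure trace, ready trace and possible-worlds preorders, and their equivalences;
\item the possible-futures preorder, and $n$-nested simulation for every $n\geq2$;
\item every relation between branching bisimilarity and weak bisimilarity, for a designated silent label $\tau$;
\item mutual $(A_1,A_2)$-refinement, whenever $A_1\cup A_2\neq\emptyset$.
\end{enumerate}
\end{corollary}
\begin{proof}
The first assertion is an instance of Proposition~\ref{prop:elim}. In (1)--(3), the template is a root with two $\ell$-children, which are holes of colours $1$ and $2$. Below, $b,c,d$ are distinct labels.

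(1) Take the exits $bc$ and $bd$, and let $K=\dia{\ell\st^+\en}(\dia{bc}\top\wedge\dia{bd}\top)$. The processes $G(n,n)$ and $\ell\st^n\en(bc+bd)$ have the same possible worlds. They are therefore equivalent in all the listed semantics. Conversely, if $q\models K$ and $\Tr(q)\subseteq\Tr(G(m,n))$, then $m=n$.

(2) These preorders are residual and imply trace equivalence. We first find finite $x,y$ with $y\not\succeq x$ and $ux+uy\succeq ux$ for every non-empty word $u$. For possible futures, take $x=b(c+d)$ and $y=bc+bd$.

For nested simulation, write $\leq_1$ for ``is simulated by''. Then $q\leq_{n+1}p$ means that some simulation containing $(q,p)$ has its converse contained in $\leq_n$. It suffices to have $y\leq_{n-1}x$ and $x\not\leq_ny$. For $n=2$, take $(x,y)=(b,0)$. If $(x,y)$ works for $n$, then $(bx+by,bx)$ works for $n+1$.

Take the exits $x$ and $y$, and let $K=[\ell\st^+\en]\chi_x$. Equal delays give $G(h,h)\succeq\ell\st^h\en x\models K$. Suppose $G(h,h')\succeq q\models K$ with $h\neq h'$. Trace equivalence gives $q/\ell\st^{h'}\en=\{x\}$, whereas $G(h,h')/\ell\st^{h'}\en=\{y\}$. Residuality gives $y\succeq x$, a contradiction.

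(3) Take $\ell=\tau$ and both exits $0$. Let $K$ say that no $\tau$-transition is reachable. The process $G(n,n)$ is branching bisimilar to $\st^n\en$. If $G(m,n)$ is weakly bisimilar to some $q\models K$, then both $\st^m\en$ and $\st^n\en$ are weakly bisimilar to $q$. Hence $m=n$.

(4) This relation satisfies all hypotheses of Theorem~\ref{thm:main} and is symmetric. The only symmetric CC-refinement is bisimilarity. But $\ell\ell+\ell$ and $\ell\ell$ refine each other when the action of $\ell$ is in $A_1\cup A_2$, and they are not bisimilar.
\end{proof}

\section{Discussion}\label{sec:disc}

CC-refinement was introduced to model the roles of different kinds of actions. Theorem~\ref{thm:main} gives it a logical characterization as well. Among non-universal, finitary and cancellative preorders preserved by multi-step transducers, the CC-refinements are exactly those under whose two quantifiers the $\mu$-calculus is closed. Within this class, the reduction method of~\cite{RML,Xing} cannot be carried further.

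The results have three limits. First, the lower bound uses the ordinary refinement quantifier $\exists_{(\emptyset,A)}$ together with the new one. We have not classified the decidability of logics from which all CC-quantifiers are removed. The characterizations of (E) are unaffected by this, since (E) mentions only the new quantifiers. Second, the general theorems use both $\succeq$ and its converse, although one direction suffices in Corollary~\ref{cor:spectrum}. Third, Proposition~\ref{prop:elim} allows local constraints to be combined with mixed variances, but we have proved no converse at that level of generality. Infinitely branching models are also outside the scope of the paper.

\end{document}
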